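\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{{\cal S}}
\newcommand{\one}{{\bf 1}}
\newcommand{\suppsec}[1]{\bigskip\noindent{\bf #1}\par\smallskip}

\begin{document}
\title{Free energies from polynomially many unidirectional pulls:\\
an optimal estimator and a barrier for total work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of pulls needed by the Jarzynski free-energy estimator grows exponentially with the
dissipation. We prove that this cost can be avoided if the force-distance curves are not reduced
to their total work. For systems with a finite relaxation time and a bounded lag behind
equilibrium, Jarzynski averages over overlapping time windows give the free energy from a number
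of unidirectional pulls that is polynomial in the length of the protocol. No model of the molecule
or of the work distribution is fitted. We find the optimal degree of the polynomial for general
work statistics. In the Gaussian case it is $1+2d$ for $d\le1$ and $d+2\sqrt d$ for $d\ge1$, where
$d$ is the work dissipated per relaxation time. In the same class of systems, once the driving is
strong enough, every estimator based on total work needs exponentially many pulls. We verify the
hypotheses for nonconvex Langevin dynamics in any dimension and at any pulling speed.
\end{abstract}

\maketitle

Many free-energy differences have to be inferred from processes that are far from equilibrium and
can be run in one direction only. The standard tool is the Jarzynski equality (JE),
$\la e^{-W}\ra=e^{-\Delta F}$ \cite{JE}, where $W$ is the work and $k_BT=1$. From $N$ independent
pulls one forms
\beq
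\Delta F_N=-\log\frac1N\sum_{i=1}^N e^{-W^{(i)}} .
\label{JE}
\eeq
This average is dominated by trajectories typical of the reversed process \cite{crooks}, so $N$
must be exponential in the dissipation \cite{J06,CD}. If only the tail of the weights $e^{-W}$ is
constrained, no estimator escapes this cost \cite{BS}.

Palassini and Ritort \cite{PR} asked how far one can get by correcting Eq.~(\ref{JE}). They
computed its bias from the Random Energy Model (REM) \cite{derrida}, for work distributions with a
lower tail $\exp(-|W/\Omega|^\delta)$, and subtracted it. Their DNA hairpin data showed both the
gain and its limit. At large dissipation the result depends strongly on $\delta$, which appears to
change in the unsampled part of the tail. Other remedies alter the process, by slowing it down
\cite{GTC}, restarting it in stages \cite{ozer} or cloning trajectories \cite{RS}. Recent methods
reanalyze the trajectories themselves \cite{LJ,MV}. The method of Ref.~\cite{MV}, for example,
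needs all the degrees of freedom to obtain $\Delta F$, and otherwise gives a one-sided bound.

In this Letter we keep the protocol fixed and use only what a pulling experiment already records,
the work as a function of time. We show that polynomially many pulls then suffice, and we find the
smallest possible exponent. We also show that the time resolution is essential: the total work
alone can require exponentially many pulls.

Truncating a product of weights to a finite window is an old device in quantum Monte Carlo
\cite{QMC}, and block averages are used to estimate large-deviation functions \cite{blocks}. The
closest rigorous work we know is that of Hu and Wager \cite{HW} on policy evaluation with hidden
states. They truncate bounded likelihood ratios to estimate a stationary mean, and prove that the
resulting polynomial rate is minimax. Our balance between memory and variance follows theirs. Here
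the target is a normalizing constant, the process is not stationary and the weights are unbounded,
which produces a second regime with a different exponent.

{\it Setting --} We divide the protocol into $n$ unit time steps. A {\it system} is a Markov chain
$(X_t,w_t)$ whose transition at step $t$ depends only on $t$ and $X_{t-1}$. The state $X_t$ takes
values in a standard Borel space and is hidden. Each pull yields the {\it record}
$(w_1,\dots,w_n)$ of work increments. Let $P$ be the law of the chain, and define
\begin{gather*}
W_{s,t}=w_{s+1}+\dots+w_t,\qquad e^{-F_t}=\la e^{-W_{0,t}}\ra,\\
D_{s,t}=W_{s,t}-(F_t-F_s),\qquad R_t=e^{-D_{0,t}}P .
\end{gather*}
We want $\Delta F=F_n$. Let $\rho_t$ be the law of $X_t$ under $P$. For $s\le t$ let $r_{s,t}$ be
the law of $X_s$ under $R_t$, and put $\pi_t=r_{t,t}$.

For a physical system prepared in equilibrium, $F_t$ and $\pi_t$ are the equilibrium free energy
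and state at time $t$. Moreover, $R_t$ describes the reversed protocol, started in $\pi_t$ and run
back to time $0$ \cite{JE,crooks,HS}. This reversed process enters our hypotheses but is never
performed. The density $h_s=d\rho_s/d\pi_s$ measures the lag behind equilibrium \cite{VJ}.

Fix $\gamma>0$, $C\ge1$ and a function $\psi\ge0$ on $[1,2]$. We write $\|\cdot\|$ for the total
variation distance, and $\beta(X,Y)$ for the distance between the joint law of $(X,Y)$ and the
product of its marginals. The class $\cS_n(\psi,\gamma,C)$ consists of the systems with three
properties.

\smallskip\noindent
(H1) {\it Finite dissipation rate.} For $s\le t$ and $1\le p\le2$,
$$\la e^{-pD_{s,t}}\ra\le Ce^{\psi(p)(t-s)} .$$
(H2) {\it Finite relaxation time.} For $s<t$,
$$\beta(X_s,X_t)\le Ce^{-\gamma(t-s)},\quad \|r_{s,t}-r_{s,t-1}\|\le Ce^{-\gamma(t-s)} .$$
(H3) {\it Bounded lag.} For $s\le t$ and real $k\ge1$,
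$$\int h_s^k\,dr_{s,t}\le C^{k^2},\qquad r_{s,t}(h_s\ge1/C)\ge1/C .$$

\noindent
Condition (H2) says that the forward process forgets its past and that the reversed process forgets
when it was started. None of the conditions requires slow driving. We call an estimator
{\it $\eps$-accurate} if, for every system in the class, it is within $\eps$ of $\Delta F$ with
probability at least $3/4$. Let $N^*$ be the least number of independent records for which such an
estimator exists.

{\it Sliding-window estimator --} Let $\hat F_{s,t}$ be Eq.~(\ref{JE}) applied to the partial
works $W^{(i)}_{s,t}$, with $\hat F_{s,s}=0$. For a window length $L\ge1$, put $s(t)=\max(t-L,0)$
and
\beq
\Delta F_{N,L}=\sum_{t=1}^n\left[\hat F_{s(t),t}-\hat F_{s(t),t-1}\right].
\label{est}
\eeq
For $L\ge n$ the sum telescopes to Eq.~(\ref{JE}). For $L=1$ it treats the system as if it were
always in equilibrium.

To see why an intermediate $L$ works, let $g_{s,t}(x)=\la e^{-D_{s,t}}|X_s=x\ra$. The Markov
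property gives $r_{s,t}=g_{s,t}\pi_s$, and hence
\beq
m_{s,t}\equiv\la e^{-D_{s,t}}\ra=\int h_s\,dr_{s,t}.
\label{key}
\eeq
A window that starts out of equilibrium thus violates the JE by a factor $m_{s,t}$, which need not
be close to one. But this factor is an average over the reversed process, which forgets $t$. It
therefore cancels between the two terms in each bracket of Eq.~(\ref{est}), up to about
$e^{-\gamma L}$. Windows of logarithmic length suffice, and their exponential cost is polynomial
in $n$. The exponent is
\beq
\kappa=\inf_{1<p\le2}\frac{p+\psi(p)/\gamma}{p-1}.
\label{kappa}
\eeq

\noindent{\bf Theorem 1.} {\it Let $0<\eps\le1$, $1<p\le2$ and
$M=L+\lceil\gamma^{-1}\log(20CnN)\rceil$. The estimator $\Delta F_{N,L}$ is $\eps$-accurate on
$\cS_n(\psi,\gamma,C)$ if
\begin{gather}
8C^3n\,e^{-\gamma L+(\gamma+\log C)\sqrt L}\le\eps,\label{condL}\\
N^{p-1}\ge60\,n\,e^{\psi(p)L}\,(8C^3M/\eps)^p.\label{condN}
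\end{gather}
In particular, as $n\to\infty$, it suffices to take $L=(1+o(1))\gamma^{-1}\log(n/\eps)$ and
$N=n^{-1}(n/\eps)^{\kappa+o(1)}$.}

\smallskip
The proof is in Sec.~1 of the Supplemental Material below. Neither $\psi$ nor $p$ is used in
computing the estimator or in choosing $L$.

{\it Optimal exponent --} For the lower bounds, let $q$ be any nondegenerate law of one work
increment such that
\beq
\psi(p)=\log\int e^{-pw}q(dw)
\label{cgf}
\eeq
is finite for all $p\ge0$, with $\psi(1)=0$. The last condition only fixes the origin of $w$. All
the tails with $\delta>1$ of Ref.~\cite{PR} are allowed, and so are tails along which $\delta$
varies while staying bounded away from $1$.

\smallskip\noindent{\bf Theorem 2.} {\it Let $\psi$ be given by Eq.~(\ref{cgf}) and let
$C\ge e^{6+\gamma}$. If $n\to\infty$ with $0<\eps\le1$ and $\log(1/\eps)=o(n)$, then
\beq
N^*=n^{-1}(n/\eps)^{\kappa+o(1)} .
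\label{opt}
\eeq
This remains true if the class is restricted to systems obeying detailed balance.}

\smallskip
The proof (Secs.~2 and 3) uses a hidden degree of freedom that keeps its memory only along
stretches of unusually low work. Such stretches have too little probability to be seen, but enough
Jarzynski weight to shift $\Delta F$.

For Gaussian increments with mean dissipation $\sigma$ per step, $\psi(p)=\sigma p(p-1)$. In terms
of the dissipation per relaxation time, $d=\sigma/\gamma$,
\beq
\kappa=\begin{cases}2+2d,&d\le1,\\ (1+\sqrt d)^2,&d\ge1.\end{cases}
\label{gauss}
\eeq
At fixed accuracy and total dissipation $\mu=\sigma n$, the $e^{\mu}$ pulls needed by
Eq.~(\ref{JE}) are replaced by $\mu^{\kappa-1+o(1)}$.

Equation (\ref{gauss}) has a simple reading in terms of the REM. The scaling variable of
Ref.~\cite{PR} is $\lambda=(\log N)/\mu$, and $\lambda<1$ is the glass phase. For the windows it
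becomes $\log(nN)/(\sigma L)\to\kappa/d$, which always exceeds $1$. The change of regime at $d=1$
occurs at the value $4$, where sums of random exponentials pass from Gaussian to stable
fluctuations \cite{BBM}.

One can also compare with the empirical law $\mu N^{-z}$ for the bias \cite{gore,PR}, in which
$z\approx(\log\mu)/\mu$. By Eq.~(\ref{opt}), the optimal error is also a power law,
$\eps\approx n(nN)^{-1/\kappa}$ for $\eps\le1$. Its exponent, however, does not deteriorate as the
pull gets longer.

{\it Total work --} Could a better analysis of the work histogram do as well, given that the system
is known to satisfy (H1)--(H3)? Under strong driving it cannot.

\smallskip\noindent{\bf Theorem 3.} {\it Let $\psi$ be given by Eq.~(\ref{cgf}) and suppose
$\gamma\le-\min_{[0,1]}\psi$. Let $p\in(0,1)$ solve $(p-1)\psi'(p)-\psi(p)=\gamma$, and put
$J=\gamma+\psi'(p)\ge\gamma$. For every $\eps>0$ there is a $C$ such that, for all large $n$, any
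estimator that uses only the total works $W^{(i)}_{0,n}$ and is $\eps$-accurate on
$\cS_n(\psi,\gamma,C)$ needs
\beq
N\ge e^{Jn}/C .
\eeq
This also remains true under detailed balance.}

\smallskip
In the Gaussian case the condition is $d\ge4$, and
$$Jn=\mu\,(1-d^{-1/2})^2 .$$
For large $d$, then, no function of the total works improves on the exponent of Eq.~(\ref{JE}) by
more than a small fraction. An assumption beyond (H1)--(H3), such as the tail shape in
Ref.~\cite{PR}, is unavoidable for any method based on the histogram. The proof (Sec.~4) constructs
two systems with different free energies whose total-work distributions differ by $O(e^{-Jn})$.

{\it Physical systems --} Consider the overdamped dynamics
$dX_t=-\nabla V_t(X_t)dt+\sqrt2\,d\omega_t$ in ${\mathbb R}^\nu$, with $\omega$ a Brownian motion.
The initial law is $\pi_0\propto e^{-V_0}$, and $w_t=\int_{t-1}^t\partial_\tau V_\tau(X_\tau)d\tau$.
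Assume that $V$ is smooth with bounded spatial Hessian and that, for some $\alpha>0$ and
$B,G\ge0$,
\begin{gather}
(x-y)\cdot[\nabla V_t(x)-\nabla V_t(y)]\ge\alpha|x-y|^2-B|x-y|,\nonumber\\
|\nabla\partial_tV_t|\le G.
\label{lang}
\end{gather}
This describes a harmonically confined system, with arbitrary additional bounded forces, pulled by
a trap at bounded speed. Multiple wells are allowed. A one-dimensional unzipping landscape of any
length, with bounded slope, is an example.

\smallskip\noindent{\bf Theorem 4.} {\it Put $A=e^{B^2/2\alpha}$ and $\gamma=\alpha/2A$, or $A=1$
and $\gamma=\alpha$ if $B=0$. Then (H1)--(H3) hold with $\psi(p)=\sigma p(p-1)$ and
$\sigma=(AG/\gamma)^2$. The constant $C$ depends only on $\alpha,B,G$, except for a factor
$\sqrt\nu$ in the first inequality of (H2).}

\smallskip
The proof is in Sec.~5. The first inequality of (H2) enters Theorem 1 only through $M$. So for
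these systems $n^{\kappa-1+o(1)}$ pulls suffice at fixed accuracy, with $\kappa$ as in
Eq.~(\ref{gauss}) and only polylogarithmic dependence on the dimension. For a particle dragged by a
harmonic trap, $\sigma$ and $\gamma$ are the actual steady dissipated power and relaxation rate.
Finite-state jump processes are treated at the end of Sec.~5.

The results have clear limits. The gain requires a protocol that spans many relaxation times, and
there is none for a single cooperative rupture that dissipates all the work at once. The window
length requires a lower bound on $\gamma$. The constants are far from optimal, and we have not
tested the estimator on data. The lower bounds concern the worst system in the class, and a
particular system may be easier. We do not know the cost of total-work estimation when
$\gamma>-\min\psi$, nor the optimal exponent when reverse records are also available.

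In summary, the exponential cost of unidirectional free-energy estimation in relaxing systems comes
from discarding the time resolution of the work. When that resolution is kept, the cost is
polynomial, its exponent is set by the work fluctuations within one relaxation time, and the
estimator (\ref{est}) attains it.

\clearpage
\onecolumngrid
\begin{center}{\bf Supplemental Material}\end{center}

\suppsec{1. Upper bound (Theorem 1)}

Let $Z_{s,t}=e^{-D_{s,t}}/m_{s,t}-1$, which is centered, and let $\xi_{s,t}$ be its average over
the $N$ pulls. Then $\hat F_{s,t}=F_t-F_s-\log m_{s,t}-\log(1+\xi_{s,t})$, so
\beq
\Delta F-\Delta F_{N,L}=\sum_{t=1}^n\log\frac{m_{s(t),t}}{m_{s(t),t-1}}
+\sum_{t=1}^n\left[\log(1+\xi_{s(t),t})-\log(1+\xi_{s(t),t-1})\right].
\label{dec}
\eeq
Put $x=\eps/4$. We split the error into four parts and bound each by $x$.

{\it Systematic error.} By Eq.~(\ref{key}) and (H3), every $m_{s,t}$ is at least $C^{-2}$. The
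terms of the first sum with $t\le L$ vanish, since $m_{0,t}=1$. For $s=t-L>0$, H\"older's
inequality with exponent $k$, together with (H2) and (H3), gives
$$
|m_{s,t}-m_{s,t-1}|\le\int h_s\,d|r_{s,t}-r_{s,t-1}|
\le(2C^{k^2})^{1/k}(2Ce^{-\gamma L})^{1-1/k}.
$$
Take $k=\sqrt L$. The first sum in Eq.~(\ref{dec}) is then at most
$2C^3ne^{-\gamma L+(\gamma+\log C)\sqrt L}$ in absolute value. This is at most $x$ by
Eq.~(\ref{condL}).

{\it Linear fluctuations.} For $t-s\le L$, (H1) gives
$\la|Z_{s,t}|^p\ra^{1/p}\le\Gamma\equiv2C^3e^{\psi(p)L/p}$. Put $\theta=nN^{1-p}(\Gamma/x)^p$.
Equation (\ref{condN}) states that $M^p\theta\le1/60$. We use the von Bahr--Esseen inequality
\cite{vBE}: independent centered variables satisfy $\la|\sum_jZ_j|^p\ra\le2\sum_j\la|Z_j|^p\ra$ for
$1\le p\le2$.

Split the indices $t$ into residue classes modulo $M$, and consider a class with $n_c$ elements.
Its successive windows are separated by $M-L$ steps. By the Markov property and (H2), applied once
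per window, the joint law of the $n_cN$ variables $Z^{(i)}_{s(t),t}$ is within
$n_cNCe^{-\gamma(M-L)}$ of the product of its marginals. Under that product law, the sum of
$\xi_{s(t),t}$ over the class exceeds $x/M$ in absolute value with probability at most
$2n_cN^{1-p}(\Gamma M/x)^p$. Summing over the classes,
$$
\Pr\Big(\Big|\sum_t\xi_{s(t),t}\Big|>x\Big)\le2M^p\theta+nNCe^{-\gamma(M-L)}\le2M^p\theta+\frac1{20}.
$$
The same bound holds for $\sum_t\xi_{s(t),t-1}$.

{\it Nonlinear fluctuations.} Let $\Xi$ be the sum of $|\xi|^p$ over the $2n$ windows in
Eq.~(\ref{dec}). The same inequality gives $\la\Xi\ra\le4nN^{1-p}\Gamma^p\le4\theta x$, so
$\Pr(\Xi>x)\le4\theta$. If $\Xi\le x\le1/4$, every $|\xi|$ is at most $1/2$, and then
$|\log(1+\xi)-\xi|\le\xi^2\le|\xi|^p$. Linearizing all the logarithms thus costs at most $x$.

The total error is at most $4x=\eps$, except with probability at most $8M^p\theta+1/10<1/4$.

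Finally, the least $L$ obeying Eq.~(\ref{condL}) is $(1+o(1))\gamma^{-1}\log(n/\eps)$. For
polynomial $N$ we have $M=O(\log(n/\eps))$, so Eq.~(\ref{condN}) is met with
$(nN)^{p-1}=(n/\eps)^{p+\psi(p)/\gamma+o(1)}$. Optimizing over $p$ completes the proof.
\hfill$\square$

\suppsec{2. Realizing a system with detailed balance}

We say that a system obeys detailed balance if it has the following form. There are energies $V_t$,
with Gibbs states $\pi_t\propto e^{-V_t}$ relative to a fixed measure, and $X_0$ has law $\pi_0$.
Step $t$ changes the energy at fixed state, doing work $w_t=V_t(X_{t-1})-V_{t-1}(X_{t-1})$. It then
applies a Markov kernel that is reversible with respect to $\pi_t$.

\smallskip\noindent{\bf Lemma.} {\it Every system in $\cS_n(\psi,\gamma,C)$ has the same law of
records as a system in $\cS_n(\psi,\gamma,Ce^\gamma)$ that obeys detailed balance.}

\smallskip
{\it Proof.} Put $Y_t=(X_{t-1},w_t,X_t)$. Let $\zeta_t$ be its law when $X_{t-1}$ is drawn from
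$\pi_{t-1}$, and let $\zeta_t^*\propto e^{-w_t}\zeta_t$ be its law under $R_t$. The last entry
under $\zeta_t^*$ and the first entry under $\zeta_{t+1}$ both have law $\pi_t$.

The new state is a list $y=(y_1,\dots,y_n)$ of such triples. Its energy at time $t$, relative to
$\zeta_1\otimes\dots\otimes\zeta_n$, is the sum of the work entries of $y_1,\dots,y_t$. The Gibbs
state is
$$\tilde\pi_t=\zeta_1^*\otimes\dots\otimes\zeta_t^*\otimes\zeta_{t+1}\otimes\dots\otimes\zeta_n .$$
For $t<n$ the relaxation step is as follows. Read the last entry $x$ of $y_t$ and the first entry
$x'$ of $y_{t+1}$. Then draw a new state from $\tilde\pi_t$, conditioned on these two entries being
$x'$ and $x$ respectively. Since $x$ and $x'$ are independent and identically distributed under
$\tilde\pi_t$, this kernel is reversible. For $t=n$, draw the new state from $\tilde\pi_n$.

By induction, coordinate $t+1$ of the state at time $t$ runs through a copy of the chain $Y_{t+1}$.
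The records therefore have the original law, and (H1) is unchanged. The other coordinates at time
$t$ depend only on fresh draws made at steps $t-1$ and $t$. They have their equilibrium law, are
independent of the whole chain $Y$, and are independent at times two or more steps apart. These
facts also hold under each $R_t$, since the work depends only on $Y$.

It follows that the new lag is $h_s(X_s)$ for $s<n$ and $1$ for $s=n$, which gives (H3). For
$t-s\ge2$, the Markov property bounds the two quantities in (H2) by $\beta(X_{s+1},X_t)$ and
$\|r_{s+1,t}-r_{s+1,t-1}\|$. For $t-s=1$ they are at most $1$. This gives (H2) with constant
$Ce^\gamma$. \hfill$\square$

\suppsec{3. Lower bound for records (Theorem 2)}

Both lower bounds compare two systems whose free energies differ by more than $2\eps$. An
$\eps$-accurate estimator can exist only if the two laws of the data are at distance at least
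$1/2$. By the Lemma, we need not impose detailed balance in the constructions.

Let $P^0$ be the law of independent increments with law $q$, and let $R^0$ be the law of
independent increments with law $e^{-w}q$. Write $S_j$ for their partial sums. The system with law
$P^0$ and a constant state has $\Delta F=0$ and lies in $\cS_n(\psi,\gamma,1)$. For $p>0$ define
$$a=\psi'(p),\qquad I=pa-\psi(p),\qquad I_R=I-a .$$
By strict convexity, $I_R$ decreases on $(0,1)$, vanishes at $p=1$ and increases afterwards.

{\it Parameters.} The derivative of the ratio in Eq.~(\ref{kappa}) has the sign of $I_R-\gamma$.
At the minimizer $p$, therefore, either $I_R=\gamma$, or $p=2$ and $I_R<\gamma$. Fix this $p$, note
that $a>0$, and put $b=\gamma-I_R\ge0$. In both cases direct substitution gives
\beq
2b+I=\gamma\kappa .
\label{ident}
\eeq
Let $E_j$ be the event that $S_i\le-ai$ for all $i\le j$. Chernoff's bound gives
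$P^0(E_j)\le e^{-Ij}$ and $R^0(E_j)\le e^{-I_Rj}$. Conversely, if $S_j\le-aj$, some cyclic shift of
the increments lies in $E_j$: start just after a maximum of $S_i+ai$ over $0\le i<j$. Hence
$R^0(E_j)\ge R^0(S_j\le-aj)/j=e^{-I_Rj-o(j)}$, by Cram\'er's theorem.

Let $v(w)=q((-\infty,0))-\one\{w<0\}$. This function is nondecreasing, has $q$-mean zero and
satisfies $|v|\le1$. Thus $\int ve^{-p'w}dq\le0$ for all $p'\ge0$. Also,
$v_0=-\int ve^{-w}dq$ lies in $(0,1)$.

{\it One block.} A block has $L+1$ steps, and the first $L$ increments are independent with law
$q$. In its first step a hidden flag is raised with probability $1/2$. At each step $j\le L$ the
flag stays up only if $S_j\le-aj$ and an independent coin, with success probability $e^{-b}$,
succeeds. Here $S_j$ is measured from the start of the block. The state is $S_j$ while the flag is
up, and a symbol $\dagger$ otherwise. The last increment has law $(1+v)q$ if the flag is up and $q$
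if not. The state then returns to $\dagger$.

Relative to $P^0$, the record of a block has density $1+Uv(w_{L+1})$, where
$U=\frac12e^{-bL}\one_{E_L}$. Let $u=\int U\,dR^0$. Then $u\le\frac12e^{-\gamma L}$ and
$u=e^{-\gamma L-o(L)}$. The block adds $-\log(1-v_0u)\in[v_0u,\log2]$ to the free energy, all at
its last step. By Eq.~(\ref{ident}), its $\chi^2$ divergence from $P^0$ is at most
$\int U^2dP^0\le e^{-\gamma\kappa L}$.

{\it The alternative system.} Fix $0<\eta<1$ and take
$L=\lfloor(1-\eta)\gamma^{-1}\log(n/\eps)\rfloor$. Concatenate the least number $\ell$ of
independent blocks that gives $\Delta F>2\eps$. Then $\Delta F<3$. For large $n$,
$$\ell\le1+\frac{2\eps}{v_0u}\le1+n(\eps/n)^{\eta/2}.$$
Since $L=o(n)$, it follows that $\ell(L+1)\le n$. Fill the remaining steps with independent
increments of law $q$ and state $\dagger$.

The $\chi^2$ divergence of $N$ records from those of $P^0$ is at most
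$\exp(nNe^{-\gamma\kappa L})-1$. Total variation is at most $\frac12\sqrt{\chi^2}$, so accuracy
requires
$$nN\ge e^{\gamma\kappa L}\log2\ge e^{-\gamma\kappa}(n/\eps)^{(1-\eta)\kappa}\log 2 .$$
As $\eta$ is arbitrary, this and Theorem 1 give Eq.~(\ref{opt}), once we check that the alternative
lies in $\cS_n(\psi,\gamma,e^6)$.

(H1) Condition on all coins and on all increments other than the last ones of blocks. Each last
increment then satisfies $\la e^{-p'w}\ra\le e^{\psi(p')}$, by the property of $v$. The other
increments are independent with law $q$. So $\la e^{-p'W_{s,t}}\ra\le e^{\psi(p')(t-s)}$. Since
$0\le F_t-F_s<3$, replacing $W$ by $D$ costs a factor at most $e^6$ for $p'\le2$.

(H2) The states $X_s$ and $X_t$ are independent unless $s$ and $t$ are interior to the same block.
In that case $\beta(X_s,X_t)\le2P(X_t\ne\dagger)\le2e^{-(b+I)(t-s)}$, and $b+I\ge\gamma$.

For the second inequality, on trajectories up to time $t-1$ the density of $R_t$ relative to
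$R_{t-1}$ is $g_{t-1,t}(X_{t-1})$. This equals $1$ unless $t$ ends a block. If $t$ ends a block, it
equals $(1-v_0\one\{\mbox{flag up}\})/(1-v_0u)$, and the two measures are within
$2u\le e^{-\gamma L}$. Blocks are independent under both measures. So the law of $X_s$ changes only
if $s$ is interior to that block, and then $t-s\le L$.

(H3) At a state $x\ne\dagger$ we have $x<0$ and $h_s(x)=e^x\le1$. Under $P$ and under every $R_t$,
the flag is never raised in a given block with probability at least $1/2$, because raising it can
only lower the Jarzynski weight. Thus $\rho_s(\dagger)\ge1/2$ and $r_{s,t}(\dagger)\ge1/2$, and so
$1/2\le h_s(\dagger)\le2$. \hfill$\square$

\suppsec{4. Lower bound for total work (Theorem 3)}

Keep the notation $P^0,R^0,S_j,a,I,I_R$, now with $p<1$ and $I_R=\gamma$. At the minimum of $\psi$
we have $a=0$ and $I_R=-\min\psi\ge\gamma$. Hence this $p$ exists and is unique, $a\ge0$, and
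$I=\gamma+a=J$. Put $T_k=S_k+ak$ and $A_k=\{T_k<0\}$, so that $A_0=\emptyset$. Since
$\int e^{-pT_k}dP^0=e^{-Jk}$ and $\int e^{(1-p)T_k}dR^0=e^{-\gamma k}$,
$$P^0(A_k)\le e^{-Jk},\qquad R^0(A_k^c)\le e^{-\gamma k}.$$
Choose an integer $\ell$ such that $\eta=e^{-\gamma\ell}<e^{-2\eps}/8$. Let $n\ge\ell$ and
$n'=\ell\lfloor n/\ell\rfloor$. For $k=\ell,2\ell,\dots,n'$, define the crossing events
$E_k^+=A_k\setminus A_{k-\ell}$ and $E_k^-=A_{k-\ell}\setminus A_k$. Then $E_\ell^-=\emptyset$, and
\begin{gather}
\sum_k\big(\one_{E_k^+}-\one_{E_k^-}\big)=\one_{A_{n'}},\label{tele}\\
P^0(E_k^\pm)\le e^{-J(k-\ell)},\qquad R^0(E_k^+)\le e^{-\gamma(k-\ell)},\qquad
R^0(E_k^-)\le e^{-\gamma k}.\label{cross}
\end{gather}

{\it The two systems.} System $\pm$ has a random delay $K$, with
$$P(K=0)=\frac{\eta}{Z_\pm},\qquad P(K=k)=\frac{P^0(E_k^\pm)}{Z_\pm},\qquad
Z_\pm=\eta+\sum_kP^0(E_k^\pm).$$
Given $K=k>0$, the first $k-1$ increments equal $-a$. The increment $w_k$ is drawn so that
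$W_{0,k}$ has the law of $S_k$ under $P^0(\,\cdot\,|E_k^\pm)$. In all cases the increments after
time $K$ are independent with law $q$. With the state $X_t=\one\{K>t\}$, this is a system in our
sense.

The law $Q_\pm$ of the total work satisfies
$$Z_\pm Q_\pm=\eta P^0(S_n\in\cdot\,)+\sum_kP^0(S_n\in\cdot\,,\,E_k^\pm).$$
By Eq.~(\ref{tele}), $Z_+Q_+-Z_-Q_-=P^0(S_n\in\cdot\,,\,A_{n'})$. This is a positive measure of
mass at most $e^{-Jn'}\le\eta$. Therefore
$$\|Q_+-Q_-\|\le e^{-Jn'}/\eta,\qquad 1\le Z_+/Z_-\le2 .$$
On the other hand, $Z_\pm e^{-\Delta F_\pm}=\eta+\sum_kR^0(E_k^\pm)$. For the plus sign this is at
least $R^0(A_{n'})\ge1/2$. For the minus sign it is at most $\eta+\eta^2+\dots\le2\eta$. Hence
$$\Delta F_--\Delta F_+\ge\log\frac1{8\eta}>2\eps .$$
Accuracy thus requires $N\|Q_+-Q_-\|\ge1/2$, which gives $N\ge\frac12\eta e^{J(n-\ell)}$.

{\it The hypotheses.} We drop the sign. All implied constants depend only on $q,\gamma,\ell$. By
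Eq.~(\ref{cross}), $Z\asymp1$ and $P(K>t)=O(e^{-Jt})$. Moreover,
$$e^{-F_t}=c_t+e^{at}P(K>t),\qquad c_t=Z^{-1}\Big[\eta+\sum_{k\le t}R^0(E_k)\Big]\asymp1 .$$
Since $J-a=\gamma$, we get $F_t=O(1)$ and $|F_t-F_{t-1}|=O(e^{-\gamma t})$.

(H2) and (H3) We have $r_{s,t}(0)=c_se^{F_t}\asymp1$, so $\|r_{s,t}-r_{s,t-1}\|=O(e^{-\gamma t})$.
Also $\beta(X_s,X_t)\le2P(K>t)=O(e^{-\gamma t})$. Finally, $\rho_s(0)\ge\eta/Z$ gives
$h_s(0)\asymp1$, while $h_s(1)=e^{-F_s-as}=O(1)$.

(H1) As $F_t=O(1)$, it suffices to bound $\la e^{-p'W_{s,t}}\ra$ for $1\le p'\le2$. The function
$\psi(p')-p'a+J$ increases for $p'\ge p$ and equals $\gamma$ at $p'=1$. So
\beq
p'a-J\le\psi(p')-\gamma .
\label{cvx}
\eeq
The event $K\le s$ contributes at most $e^{\psi(p')(t-s)}$. The event $K>t$ contributes
$O(e^{-Jt+p'a(t-s)})$, which is $O(e^{\psi(p')(t-s)})$ by Eq.~(\ref{cvx}). If $s<K=k\le t$, then
$W_{s,k}$ is distributed as $T_k-a(k-s)$ given $E_k$, and the contribution is
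\beq
Z^{-1}e^{p'a(k-s)+\psi(p')(t-k)}\int_{E_k}e^{-p'T_k}dP^0 .
\label{contr}
\eeq
The integral is $O(e^{-Jk})$. On $E_k^-$ this holds because $T_k\ge0$. On $E_k^+$ we have
$T_{k-\ell}\ge0$, so $e^{-p'T_{k-\ell}}\le e^{-pT_{k-\ell}}$. The latter has mean $e^{-J(k-\ell)}$,
and the last $\ell$ independent steps contribute a bounded factor. By Eq.~(\ref{cvx}), expression
(\ref{contr}) is therefore $O(e^{-\gamma(k-s)}e^{\psi(p')(t-s)})$. Summing over $k>s$ proves (H1).
\hfill$\square$

\suppsec{5. Langevin and jump dynamics (Theorem 4)}

We use Eberle's reflection coupling \cite{eberle}, applied to controlled processes as by Conforti
\cite{conforti}, and the concentration argument of Ref.~\cite{DGW}. Times are continuous in this
section.

{\it Contraction.} Couple two solutions by reflecting the noise in the hyperplane orthogonal to
their difference, until they meet. Their distance $z$ has drift at most $B-\alpha z$ and quadratic
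variation $8\,dt$. Define $f$ by $f(0)=0$ and $f'(z)=\exp[-\frac B4\min(z,2B/\alpha)]$. Then
$z/A\le f(z)\le z$. Considering $z<2B/\alpha$ and $z>2B/\alpha$ separately gives
$4f''+(B-\alpha z)f'\le-\gamma f$. By the It\^o--Tanaka formula,
\beq
\la z_\tau\ra\le Ae^{-\gamma\tau}z_0 .
\label{W1}
\eeq
This remains true if the same bounded adapted drift is added to both solutions, since it cancels in
their difference. It also holds for frozen and for reversed protocols.

A Brownian motion with bounded drift, started at $z$, avoids $0$ for a unit time with probability
$O(z)$. Use Eq.~(\ref{W1}) up to time $\tau-1$ and this fact afterwards. For $\tau\ge1$, the
probability that the solutions have not met is then
\beq
O(e^{-\gamma\tau}z_0).
\label{TV}
\eeq

{\it Lipschitz bounds.} Let $\Phi=\int_s^t\phi_\tau(X_\tau)d\tau$, where each $\phi_\tau$ is
$G$-Lipschitz. For bounded $\phi$, the Bou\'e--Dupuis formula \cite{BD} states that
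$$\log\la e^\Phi\ra_x=\sup_u\Big\la\Phi(X^u)-\frac14\int_s^t|u_\tau|^2d\tau\Big\ra .$$
Here $X^u$ starts at $x$ and has an additional bounded adapted drift $u$. By Girsanov's theorem and
Jensen's inequality, the left side dominates the bracket for controls adapted to any larger
filtration in which the noise is Brownian.

Take a nearly optimal $u$ for $x$. Use the same $u$, with reflected noise, for a solution started
at $y$. Equation (\ref{W1}) shows that $\log\la e^\Phi\ra_x$ is Lipschitz in $x$, with constant
$\Lambda=AG/\gamma$. Truncating $\phi$ and using dominated convergence removes the boundedness
assumption.

This applies directly to $g_{s,t}$. It also applies to $h_s(x)$, which is the mean of $e^{D_{0,s}}$
under $R_s$ given $X_s=x$. Indeed, under $R_s$ the time-reversed path is the Langevin process of
the reversed protocol \cite{crooks}. So $\log g_{s,t}$ and $\log h_s$ are $\Lambda$-Lipschitz.

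{\it Concentration.} Let ${\cal P}_\tau$ be the semigroup of the dynamics frozen at $V_s$, and let
$\phi$ have Lipschitz constant $l$. By Eq.~(\ref{W1}),
$|\nabla{\cal P}_\tau\phi|\le Ae^{-\gamma\tau}l$. The martingale ${\cal P}_{T-\tau}\phi(X_\tau)$
therefore has quadratic variation at most $A^2l^2/\gamma$. Letting $T\to\infty$,
\beq
\pi_s\big(e^{\phi-\pi_s(\phi)}\big)\le e^{A^2l^2/2\gamma},\qquad
{\rm Var}_{\pi_s}\phi\le A^2l^2/\gamma .
\label{conc}
\eeq
Put $c=A^2\Lambda^2/2\gamma$. Both $h_s$ and $g_{s,t}$ have $\pi_s$-mean $1$. By Jensen's
inequality and Eq.~(\ref{conc}), the means of their logarithms lie in $[-c,0]$. Hence, for all real
$j,k$,
\beq
\pi_s(h_s^j\,g_{s,t}^k)\le\exp\big[c(|j|+|k|)^2+c(|j|+|k|)\big].
\label{mom}
\eeq

(H3) Since $r_{s,t}=g_{s,t}\pi_s$, Eq.~(\ref{mom}) gives $\int h_s^kdr_{s,t}\le e^{6ck^2}$ for
$k\ge1$. It also gives $\int h_s^{-1}dr_{s,t}\le e^{6c}$, and Markov's inequality yields the second
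part of (H3).

(H1) The process $M_\tau=g_{\tau,t}(X_\tau)e^{-D_{s,\tau}}$, $s\le\tau\le t$, is a martingale
ending at $e^{-D_{s,t}}$. The function $g$ is smooth by parabolic regularity, and It\^o's formula
gives $dM_\tau=\sqrt2M_\tau\nabla\log g_{\tau,t}\cdot d\omega_\tau$. As $|\nabla\log g|\le\Lambda$,
$$\la e^{-pD_{s,t}}\ra\le e^{p(p-1)\Lambda^2(t-s)}\,\pi_s(h_s\,g_{s,t}^p)
\le e^{12c}e^{\sigma p(p-1)(t-s)} .$$

(H2) By Eq.~(\ref{TV}), $\beta(X_s,X_t)$ is at most $O(e^{-\gamma(t-s)})$ times the mean distance
between two independent draws from $\rho_s=h_s\pi_s$. That distance is $O(\sqrt\nu)$, by the
Cauchy--Schwarz inequality, Eq.~(\ref{mom}), and Eq.~(\ref{conc}) applied to each coordinate.

The laws $r_{s,t}$ and $r_{s,t-1}$ are the images of $g_{t-1,t}\pi_{t-1}$ and $\pi_{t-1}$ under the
reversed dynamics from $t-1$ to $s$. By Kantorovich duality, these two initial laws can be coupled
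at mean distance
$$\sup_\phi\pi_{t-1}\big(g_{t-1,t}[\phi-\pi_{t-1}(\phi)]\big)
\le\pi_{t-1}(g_{t-1,t}^2)^{1/2}A\gamma^{-1/2}=O(1),$$
where the supremum is over $1$-Lipschitz $\phi$. Equation (\ref{TV}) gives the second inequality of
(H2) for $t-s\ge2$, and the case $t-s=1$ is trivial. \hfill$\square$

\medskip
{\it Jump processes.} Suppose that the law of $X_t$ given $X_{t-1}$ has a density between $c$ and
$1/c$ relative to $\pi_t$, with $0<c<1$, and that $|D_{t-1,t}|\le b$. This holds for a jump process
with detailed balance on a fixed finite connected graph, if the rates are bounded above and below
and the energies change at bounded speed.

Then $c\le h_t\le1/c$, which gives (H3). Equation (\ref{key}) gives $m_{s,t}\le1/c$, so (H1) holds
with $\psi(p)=(p-1)b$. The forward kernels dominate $c\pi_t$, and the reversed kernels dominate
$ce^{-b}\pi_{t-1}$. Doeblin's coupling then gives (H2) with $e^{-\gamma}=1-ce^{-b}$. Theorem 1
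applies with $\kappa=2+b/\gamma$, which has the same form as the exponent of Ref.~\cite{HW}.

\end{document}
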